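\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the local convergence of a proximal algorithm\\ for weakly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
In 2023, Sousa Junior, Meireles, Lima and Silva proved that a proximal algorithm for a weakly convex function converges near any stationary point around which the Moreau envelope is convex. We give a short, self-contained proof of their theorem. The iterates are obtained by minimizing a continuous function over a ball. A single expansion of squared distances then shows that they stay near the stationary point, that their values tend to the local minimum, and that they converge. No fixed-point theorem, Lipschitz estimate, resolvent identity or monotone operator theory is used. The same inequality improves their complexity bound from $\mathcal{O}(\epsilon^{-2})$ to $\mathcal{O}(\epsilon^{-1})$.

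\section{Introduction}

The classical analysis of the proximal point algorithm, due to Martinet \cite{Martinet} and Rockafellar \cite{Rock76}, requires monotonicity. Pennanen \cite{Pennanen} and Iusem, Pennanen and Svaiter \cite{IPS} showed that, for local convergence, this requirement can be moved from the operator to its Yosida regularization; see also \cite{CP}. Sousa Junior, Meireles, Lima and Silva \cite{SMLS} carried the idea over to a weakly convex function $f$. Their main result \cite[Theorem 4.1]{SMLS} assumes that the Moreau envelope is convex on a ball around a stationary point. It states that their method, started in a smaller ball, converges to a minimizer of $f$ on that ball, and that the values converge to the minimum.

The proof in \cite{SMLS} has four stages. First, imported regularity properties of the proximal operator are used to build a contraction, and Banach's theorem produces the iterates. Second, a resolvent identity from \cite{PR} identifies each step as a proximal step of $f$. Third, the convexity of a second envelope, with a different parameter, gives a Fej\'er-type inequality. Fourth, two lemmas on numerical sequences turn this inequality into convergence.

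We know of no other proof of the theorem as stated, but two nearby theories give related results. The operator approach \cite{Pennanen,IPS,CP} yields convergence to a zero and rests on maximal monotonicity; Kohlenbach \cite{Kohlenbach} gives a simple convergence proof when the operator is globally comonotone. Rockafellar \cite{Rock19,Rock21} treats local proximal minimization under variational convexity, a property that Khanh, Mordukhovich and Phat \cite[Theorem 3.2]{KMP} characterize by prox-regularity together with local convexity of the envelopes. That route needs both the characterization theorems and the operator theory, and it works on sufficiently small neighborhoods rather than on a prescribed ball.

Our proof replaces the first stage of \cite{SMLS} by a minimization over a ball, and it dispenses with the resolvent identity, the second envelope and the sequence lemmas. The reason is as follows. Two consecutive iterates have the form $z+(\lambda-\gamma)v$ and $z-\gamma v$, where $v$ is the gradient of the envelope at an auxiliary point $z$. Their squared distances to a point $u$ therefore differ by $2\lambda\langle v,z-u\rangle$ plus a nonnegative term. Such a computation underlies the operator approach, and it appears in \cite[Lemma 3.1]{SMLS} with $u$ the stationary point. There only the sign of the scalar product is used. We keep this product and bound it below by a difference of values of $f$, which gives the Fej\'er-type inequality at once.

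The other ingredients are classical. Solving a proximal equation by minimization goes back to Moreau \cite{Moreau}. The telescoping and the rate estimates follow the convex case, as in G\"uler \cite{Guler}, and the last step is the usual argument for Fej\'er monotone sequences \cite[Chapter 5]{BC}. All of these steps are proved below.

Section \ref{s2} fixes the setting. Section \ref{s3} proves that one step exists and satisfies the key inequality. Section \ref{s4} contains the algorithm, the main theorem and the complexity bound, and Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}

\subsection{Basic notation in variational analysis}

We write $B(\bar x,\delta)$ and $B[\bar x,\delta]$ for the open and closed Euclidean balls, and $\partial f$ for the limiting subdifferential \cite{RW}. Throughout, $f:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below. For $\gamma>0$, its \emph{Moreau envelope} is
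\[
e_\gamma f(z):=\min_{p\in\R^n}\Big\{f(p)+\frac{1}{2\gamma}\|p-z\|^2\Big\},
\]
and $P_\gamma f(z)$ is the set of minimizers. This set is nonempty, because the function in braces is proper, lower semicontinuous and coercive. Directly from the definition,
\begin{equation}\label{sandwich}
f(p)\le e_\gamma f(z)\le f(z)\qquad\text{for all } z\in\R^n,\ p\in P_\gamma f(z).
\end{equation}

\subsection{Weak convexity}

\begin{definition}
Given $\rho>0$, the function $f$ is \emph{$\rho$-weakly convex} if $f+\frac\rho2\|\cdot\|^2$ is convex.
\end{definition}

From here on, $f$ is $\rho$-weakly convex and $\bar x\in\operatorname{dom}f$ satisfies $0\in\partial f(\bar x)$; see Remark \ref{remU} for weak convexity on a subset. Then $\bar x$ is also stationary for the convex function $f+\frac\rho2\|\cdot-\bar x\|^2$, so it minimizes that function \cite[8.8(c) and 8.12]{RW}. It remains a minimizer if the quadratic term is increased. Thus
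\begin{equation}\label{fixed}
\bar x\in P_\gamma f(\bar x)\qquad\text{for } 0<\gamma<1/\rho.
\end{equation}

We also need the familiar formula for the gradient of the envelope. Where the envelope is convex, it follows from the standard observation that a convex function touched from above by a quadratic is differentiable at the point of contact.

\begin{proposition}\label{gradient}
If $e:=e_\gamma f$ is convex on $B[\bar x,\delta]$, then $e$ is differentiable at each $z\in B(\bar x,\delta)$, and $P_\gamma f(z)=\{z-\gamma\nabla e(z)\}$.
\end{proposition}

\begin{proof}
Take any $p\in P_\gamma f(z)$, and set $v:=(z-p)/\gamma$ and $R(h):=e(z+h)-e(z)-\langle v,h\rangle$. Using $p$ as a candidate in the minimum defining $e(z+h)$ gives $R(h)\le\|h\|^2/(2\gamma)$. For small $h$, convexity gives $R(h)\ge-R(-h)\ge-\|h\|^2/(2\gamma)$. Hence $\nabla e(z)$ exists and equals $v$.
\end{proof}

\section{The existence result}\label{s3}

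The next lemma contains everything we need about one step of the method.

\begin{lemma}\label{step}
Let $0<2\gamma<\lambda<1/\rho$ and $0<\beta<\delta$, and suppose that $e:=e_\gamma f$ is convex on $B[\bar x,\delta]$. Then $\bar x$ minimizes $f$ on $B[\bar x,\delta]$, and the following hold for every $x\in B[\bar x,\beta]$.
\begin{description}
\item[\rm(i)] There is exactly one $z\in B(\bar x,\delta)$ such that $z=x-(\lambda-\gamma)\nabla e(z)$.
\item[\rm(ii)] The point $y:=z-\gamma(\lambda-\gamma)^{-1}(x-z)$ lies in $B[\bar x,\beta]$, and
\begin{equation}\label{onestep}
2\lambda\big(f(y)-f(u)\big)\le\|x-u\|^2-\|y-u\|^2\qquad\text{for all } u\in B[\bar x,\delta].
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
By \eqref{fixed} and Proposition \ref{gradient}, we have $e(\bar x)=f(\bar x)$ and $\nabla e(\bar x)=0$. Since $e$ is convex on the ball,
\begin{equation}\label{min}
f(\bar x)=e(\bar x)\le e(u)\le f(u)\qquad\text{for all } u\in B[\bar x,\delta].
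\end{equation}

(i) The equation says that $\nabla\varphi(z)=0$, where $\varphi:=(\lambda-\gamma)e+\frac12\|\cdot-x\|^2$. It has at most one solution in $B(\bar x,\delta)$, because $\varphi$ is strictly convex there. Fix $r$ with $\beta<r<\delta$, and let $z$ minimize the continuous function $\varphi$ over $B[\bar x,r]$. Convexity and \eqref{min} give $\langle\nabla e(z),z-\bar x\rangle\ge e(z)-e(\bar x)\ge0$. As $\varphi$ cannot decrease when we move from $z$ towards $\bar x$,
\[
0\ge\langle\nabla\varphi(z),z-\bar x\rangle\ge\langle z-x,z-\bar x\rangle\ge\|z-\bar x\|\big(\|z-\bar x\|-\beta\big).
\]
Hence $\|z-\bar x\|\le\beta<r$. The minimizer is interior, so $\nabla\varphi(z)=0$.

(ii) Put $v:=\nabla e(z)$, so that $x=z+(\lambda-\gamma)v$ and $y=z-\gamma v$. For $u\in B[\bar x,\delta]$, we expand the squares and then use $\lambda>2\gamma$ and the convexity of $e$:
\begin{equation}\label{key}
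\|x-u\|^2-\|y-u\|^2=2\lambda\langle v,z-u\rangle+\lambda(\lambda-2\gamma)\|v\|^2\ge2\lambda\big(e(z)-e(u)\big).
\end{equation}
For $u=\bar x$ the right side is nonnegative by \eqref{min}, so $y\in B[\bar x,\beta]$. By Proposition \ref{gradient}, $y\in P_\gamma f(z)$. Thus \eqref{sandwich} gives $e(z)\ge f(y)$ and $e(u)\le f(u)$, and \eqref{onestep} follows from \eqref{key}.
\end{proof}

\section{The algorithm and convergence analysis}\label{s4}

Fix radii $0<\beta<\delta$; this includes every $\beta$ allowed in \cite{SMLS}. As in that paper, the parameters satisfy
\[
0<\bar\lambda<2\gamma_k<\lambda_k<1/\rho\qquad\text{for all } k\ge0.
\]
\begin{description}
\item[\normalfont\textsc{Assumption 1:}] For each $k$, the envelope $e_{\gamma_k}f$ is convex on $B[\bar x,\delta]$.
\end{description}
The corresponding assumption in \cite{SMLS} does not name the parameter of the envelope, and it is applied there to both $e_{\gamma_k}f$ and $e_{\lambda_k}f$. We need only the former.

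\medskip\hrule\medskip
\noindent{\bf Algorithm 1} (from \cite{SMLS})
\begin{description}
\item[\normalfont\textsc{Initialization:}] Take any $x^0\in B[\bar x,\beta]$.
\item[\normalfont\textsc{Iterative step:}] From $x^k\in B[\bar x,\beta]$,
\item[(a)] find $z^k\in B(\bar x,\delta)$ with $z^k=x^k-(\lambda_k-\gamma_k)\nabla e_{\gamma_k}f(z^k)$;
\item[(b)] set $x^{k+1}:=z^k-\gamma_k(\lambda_k-\gamma_k)^{-1}(x^k-z^k)$.
\end{description}
\hrule\medskip

\begin{proposition}\label{welldefined}
Under Assumption 1, Algorithm 1 generates from each $x^0$ a unique sequence $\{x^k\}\subset B[\bar x,\beta]$, and
\begin{equation}\label{fejer}
2\lambda_k\big(f(x^{k+1})-f(u)\big)\le\|x^k-u\|^2-\|x^{k+1}-u\|^2\qquad\text{for all } u\in B[\bar x,\delta],\ k\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{step} inductively, with $x=x^k$, $\gamma=\gamma_k$ and $\lambda=\lambda_k$.
\end{proof}

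We can now prove the main theorem of \cite{SMLS}.

\begin{theorem}\label{main}
Under Assumption 1, let $\{x^k\}$ be the iterates of Algorithm 1 and put $f^*:=\inf_{B[\bar x,\beta]}f$. Then $f(x^k)\to f^*$, and $\{x^k\}$ converges to a point $x^*\in B[\bar x,\beta]$ with $f(x^*)=f^*$.
\end{theorem}

\begin{proof}
By Lemma \ref{step}, $f^*=f(\bar x)$. Also $f(x^k)\ge f^*$ for all $k$, since $x^k\in B[\bar x,\beta]$. Summing \eqref{fejer} with $u=\bar x$ gives
\begin{equation}\label{sum}
2\bar\lambda\sum_{k=1}^\infty\big(f(x^k)-f^*\big)\le\|x^0-\bar x\|^2,
\end{equation}
so $f(x^k)\to f^*$. Let $x^*$ be a cluster point of $\{x^k\}$ in the compact ball $B[\bar x,\beta]$. Lower semicontinuity gives $f(x^*)=f^*$. For $u=x^*$ the left side of \eqref{fejer} is therefore nonnegative, so $\|x^k-x^*\|$ is nonincreasing. It tends to zero along a subsequence, and hence $x^k\to x^*$.
\end{proof}

The proof is now complete. We add two remarks on how our setting compares with that of \cite{SMLS}.

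\begin{remark}
We did not use the identity $P_{\lambda_k}f(x^k)=\{x^{k+1}\}$ of \cite[Proposition 4.1]{SMLS}, but it is easy to recover. Since $x^{k+1}\in P_{\gamma_k}f(z^k)$, Fermat's rule shows that $\partial f(x^{k+1})$ contains $(z^k-x^{k+1})/\gamma_k=(x^k-x^{k+1})/\lambda_k$. So $x^{k+1}$ is stationary for the strongly convex function $f+\|\cdot-x^k\|^2/(2\lambda_k)$, and is its unique minimizer.
\end{remark}

\begin{remark}\label{remU}
The standing hypotheses of \cite{SMLS} speak of weak convexity on an unspecified set $U$, while the proofs there invoke \cite[Proposition 2.1]{SMLS}, which assumes $U=\R^n$. Our choice $U=\R^n$ loses nothing, for two reasons.

First, we used weak convexity and stationarity only through \eqref{fixed}. By Proposition \ref{gradient}, this amounts to $\nabla e_{\gamma_k}f(\bar x)=0$, which the proof in \cite{SMLS} uses too.

Second, \eqref{fixed} is needed only for the algorithm to be well defined. The derivation of \eqref{onestep} from the equation in (i) does not use it. So whenever Algorithm 1 generates an infinite sequence in $B[\bar x,\beta]$, inequality \eqref{fejer} holds, and the proof of Theorem \ref{main} applies with $u=\bar x$ replaced by any minimizer of $f$ on $B[\bar x,\beta]$. Besides Assumption 1, this requires only that the minima defining the envelopes be attained and that $f$ be lower semicontinuous on $B[\bar x,\beta]$.
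\end{remark}

If weak convexity is assumed only near $\bar x$, the iterates need not exist at all.

\begin{example}
On $\R$, let $f(2)=-20$ and $f=0$ elsewhere. This function is lower semicontinuous, bounded below, convex on $U=[-1,1]$, and stationary at $\bar x=0$. Take $\delta=\rho=1$, $\gamma_k=1/4$ and $\lambda_k=3/4$. On $U$ we have $e_{\gamma_k}f(z)=2(z-2)^2-20$, which is convex. But step (a) forces $z^0=(x^0+4)/3$, which lies outside $U$ whenever $|x^0|<1$.
\end{example}

We finish with the complexity of the method, in the setting of Theorem \ref{main}. The first bound in \eqref{complexity} implies \cite[Theorem 4.2]{SMLS}, and the second improves its order.

\begin{theorem}
For $k\ge1$ we have $f(x^k)-f^*\le\beta^2/(2\bar\lambda k)$. If $\|x^{k+1}-x^k\|>\epsilon>0$ for $k=0,\dots,T$, then
\begin{equation}\label{complexity}
T+1<\frac{2\big(f(x^0)-f^*\big)}{\rho\,\epsilon^2}\qquad\text{and}\qquad T<\frac{2\beta}{\epsilon\sqrt{\rho\bar\lambda}}.
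\end{equation}
\end{theorem}

\begin{proof}
Taking $u=x^k$ in \eqref{fejer} gives $\|x^{k+1}-x^k\|^2\le2\lambda_k\big(f(x^k)-f(x^{k+1})\big)$. So $\{f(x^k)\}$ is nonincreasing, and the first claim follows from \eqref{sum}. Using $\lambda_k<1/\rho$ and summing over $k=m,\dots,T$, we get
\[
(T+1-m)\,\epsilon^2<\frac2\rho\big(f(x^m)-f^*\big),\qquad 0\le m\le T.
\]
The case $m=0$ is the first bound in \eqref{complexity}. The second bound is trivial for $T=0$. For $T\ge1$, take $m=\lceil T/2\rceil$. The right side above is at most $\beta^2/(\rho\bar\lambda m)$, and $m(T+1-m)\ge T^2/4$. Hence $T^2\epsilon^2/4<\beta^2/(\rho\bar\lambda)$.
\end{proof}

\section{Conclusions}\label{s5}

The convergence theorem of Sousa Junior, Meireles, Lima and Silva follows from compactness and the gradient inequality for the envelope that appears in their algorithm. The one estimate \eqref{key} keeps the iterates in the ball, makes the gaps in value summable, and gives Fej\'er monotonicity. Weak convexity serves only to make the stationary point a fixed point of the proximal operator.

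\begin{thebibliography}{99}

\bibitem{Martinet} Martinet B. R\'egularisation d'in\'equations variationnelles par approximations successives. Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle. 1970;4:154--158.

\bibitem{Rock76} Rockafellar RT. Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 1976;14:877--898.

\bibitem{Pennanen} Pennanen T. Local convergence of the proximal point algorithm and multiplier methods without monotonicity. Math. Oper. Res. 2002;27:170--191.

\bibitem{IPS} Iusem AN, Pennanen T, Svaiter BF. Inexact variants of the proximal point algorithm without monotonicity. SIAM J. Optim. 2003;13:1080--1097.

\bibitem{CP} Combettes PL, Pennanen T. Proximal methods for cohypomonotone operators. SIAM J. Control Optim. 2004;43:731--742.

\bibitem{SMLS} Sousa Junior VL, Meireles LV, Lima SC, Silva GN. Local convergence of an inexact proximal algorithm for weakly convex functions. arXiv:2308.02014, 2023.

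\bibitem{PR} Poliquin RA, Rockafellar RT. Prox-regular functions in variational analysis. Trans. Amer. Math. Soc. 1996;348:1805--1838.

\bibitem{Kohlenbach} Kohlenbach U. On the proximal point algorithm and its Halpern-type variant for generalized monotone operators in Hilbert space. Optim. Lett. 2022;16:611--621.

\bibitem{Rock19} Rockafellar RT. Variational convexity and the local monotonicity of subgradient mappings. Vietnam J. Math. 2019;47:547--561.

\bibitem{Rock21} Rockafellar RT. Advances in convergence and scope of the proximal point algorithm. J. Nonlinear Convex Anal. 2021;22:2347--2374.

\bibitem{KMP} Khanh PD, Mordukhovich BS, Phat VT. Variational convexity of functions and variational sufficiency in optimization. arXiv:2208.14399, 2022.

\bibitem{Moreau} Moreau JJ. Proximit\'e et dualit\'e dans un espace hilbertien. Bull. Soc. Math. France. 1965;93:273--299.

\bibitem{Guler} G\"uler O. On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. 1991;29:403--419.

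\bibitem{BC} Bauschke HH, Combettes PL. Convex Analysis and Monotone Operator Theory in Hilbert Spaces. 2nd ed. Springer; 2017.

\bibitem{RW} Rockafellar RT, Wets RJ-B. Variational Analysis. Springer; 1998.

\end{thebibliography}

\end{document}
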